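\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{ne}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Greedy Causal Discovery Obeys a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Linusson, Restadh and Solus interpreted greedy causal discovery as a simplex-type walk on the characteristic imset polytope. Their algorithm skeletal greedy CIM walks on the face of a fixed skeleton. We ask how many steps such a walk takes when the data are a random sample, and find that the answer depends on the sample size.
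Consider $n$ observations of $p$ Gaussian variables with a well-conditioned covariance matrix, and a skeleton of bounded degree whose edges have partial correlations bounded away from zero.
With high probability, every greedy walk ends within $p\sqrt n\exp(O(\sqrt{\log p}))$ steps.
Conversely, for $(\log p)^4\le n\le 2^{\sqrt p}$ there is a distribution of this kind, faithful to a DAG with the given skeleton, such that with high probability some starting vertex forces every pivot rule to take $p\sqrt n\exp(\Omega(\sqrt{\log p}))$ steps.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: intro}

Score-based causal discovery looks for a directed acyclic graph (DAG) on $p$ nodes that fits $n$ observations, usually as measured by the Bayesian Information Criterion (BIC). Algorithms such as GES \cite{C02}, GIES \cite{HB12} and MMHC \cite{TBA06} do this by repeated local improvement. Studen\'y, Hemmecke and Lindner \cite{SHL10} encoded Markov equivalence classes as the vertices of a polytope $\CIM_p$ on which the BIC is linear. Linusson, Restadh and Solus \cite{LRS} then found two families of edges of $\CIM_p$, the edge pairs and the turn pairs, that contain the moves of these algorithms. Their algorithm \emph{skeletal greedy CIM} estimates a skeleton $G$, picks any vertex of the corresponding face $\CIM_G$, and follows improving turn pairs until none is left.

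This is a simplex method, so one wants to know its number of pivots. The two phases of GES are short because each is monotone in the number of edges. Turn pairs preserve the skeleton, and no such argument applies to them. Restadh \cite{R23} showed that the diameter of $\CIM_G$ is at most the number of edges of $G$, and noted that short paths need not be monotone. We know of no earlier bound for monotone walks on a general $\CIM_G$ beyond the number of vertices. The sample size is known to affect the cost of one step \cite{SVT19}, but its effect on the number of steps does not seem to have been considered.

For arbitrary objectives, both the simplex method \cite{KM72} and bit-flip local search \cite{SY91,MS,KV26} can take exponentially many steps. Smoothed analysis \cite{ST04} weakens such examples by adding independent noise to the coefficients. For Max-Cut on $p$ nodes of bounded degree, noise of density at most $\phi$ gives $O(p^3\phi)$ expected steps \cite{GGM}, improving on \cite{ET11}. In causal discovery nothing has to be added, since the objective is computed from a sample. Its coefficients, however, are dependent nonlinear functions of a single covariance matrix. We therefore ask: \emph{how long can a greedy walk on $\CIM_G$ be when the data are sampled, the model is correct, and $G$ is the true skeleton?}

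For Gaussian models of bounded degree with clearly detectable edges, the answer is
\[
p\,\sqrt n\,\exp\bigl(\Theta(\sqrt{\log p})\bigr)
\]
throughout the range $(\log p)^4\le n\le 2^{\sqrt p}$. The upper bound (Theorem~\ref{thm: upper}) holds for all starting vertices and pivot rules at once. In the lower bound (Theorem~\ref{thm: lower}) there is exactly one improving move at each step, so no pivot rule can help. Thus sampling noise keeps the walk short, and collecting more data can make it longer.

In Section~\ref{sec: length} we state both theorems and prove the upper bound. In Section~\ref{sec: model} we prove the lower bound by making the walk operate a binary counter. Two technical proofs are deferred to Appendix~\ref{sec: proofs}.

\section{Preliminaries}
\label{sec: prel}

Graphs have node set $[p]=\{1,\dots,p\}$ with $p\ge3$. We write $\pa(i)$ and $\nb(i)$ for the parents and neighbors of $i$. The \emph{characteristic imset} $c_\GG$ of a DAG $\GG$ has a coordinate for each $S\subseteq[p]$ with $|S|\ge2$. It equals $1$ if $S\setminus\{i\}\subseteq\pa(i)$ for some $i\in S$, and $0$ otherwise. Two DAGs have the same imset exactly when they are Markov equivalent \cite{SHL10}. The polytope $\CIM_p$ is the convex hull of all the $c_\GG$, and $\CIM_G$ is the convex hull of those with skeleton $G$.

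Let $\be_S$ denote the standard basis vectors. For $K\subseteq[p]\setminus\{i,j\}$ put $\be_{ij|K}=\sum_{T\subseteq K}\be_{T\cup\{i,j\}}$. Given $\GG$, call $K$ \emph{admissible for $i$} if $c_\GG(T\cup\{i\})=1$ for all nonempty $T\subseteq K$. This forces $K\subseteq\nb(i)$.

\begin{definition}[{\cite[Definitions 3.1 and 3.6]{LRS}}]
\label{def: pairs}
The unordered pair of DAGs $\{\GG,\HH\}$ is an \emph{edge pair at $\{i,j\}$} if $i$ and $j$ are not adjacent in $\GG$ and $c_\HH-c_\GG=\be_{ij|K}$ with $K$ admissible for $i$. It is a \emph{turn pair at $\{i,j\}$} if $i$ and $j$ are adjacent and
\[
c_\HH-c_\GG=\be_{ij|A}-\be_{ij|A\cap\nb(j)}-\be_{ij|B}+\be_{ij|B\cap\nb(i)},
\]
where $A$ is admissible for $i$, $B$ is admissible for $j$, and $A\not\subseteq\nb(j)$ or $B\not\subseteq\nb(i)$.
\end{definition}

\begin{theorem}[{\cite[Corollary 2.5, Proposition 3.2, Theorems 3.4 and 3.9]{LRS}}]
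\label{thm: LRS}
Each $\CIM_G$ is a face of $\CIM_p$, and each turn pair or edge pair spans an edge of $\CIM_p$. Two DAGs that differ by the reversal of one arc are Markov equivalent or form a turn pair.
\end{theorem}

Our data are $n$ independent draws from $N(0,\Sigma)$. Let $\bx_i\in\RR^n$ hold the observations of variable $i$, and let $\hS_{ij}=\langle\bx_i,\bx_j\rangle/n$. For $\Gamma\in\{\Sigma,\hS\}$ put
\[
\Gamma_{ij|K}=\Gamma_{ij}-\Gamma_{iK}\Gamma_{KK}^{-1}\Gamma_{Kj},\qquad
\rho_{ij|K}=\frac{\Gamma_{ij|K}}{\sqrt{\Gamma_{ii|K}\Gamma_{jj|K}}},
\]
\[
I_{ij|K}=-\log(1-\rho_{ij|K}^2)=\log\frac{\Gamma_{ii|K}}{\Gamma_{ii|K\cup\{j\}}},\qquad
\ell(\GG;\Gamma)=-\sum_i\log\Gamma_{ii|\pa(i)}.
\]
Only small principal submatrices of $\hS$ will be inverted, so $n<p$ is allowed. Up to an additive constant,
\begin{equation}
\label{eq: bic}
\frac2n\BIC(\GG)=\ell(\GG;\hS)-\frac{\log n}{n}\cdot\#\{\text{arcs of }\GG\}.
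\end{equation}

The linearity of the score \cite{SHL10} takes the following form. Define $w_S$ by M\"obius inversion from $-\log\det\Gamma_{UU}=\sum_{\emptyset\ne S\subseteq U}w_S$. Then $-\log\Gamma_{ii|K}=\sum_{T\subseteq K}w_{T\cup\{i\}}$, and hence
\begin{equation}
\label{eq: linear}
\ell(\GG;\Gamma)=\sum_iw_{\{i\}}+\sum_{|S|\ge2}w_S\,c_\GG(S),\qquad \langle w,\be_{ij|K}\rangle=I_{ij|K}.
\end{equation}

\begin{definition}
\label{def: regular}
Let $\Delta\ge2$ and $0<\gamma<1$. The pair $(G,\Sigma)$ is \emph{$(\Delta,\gamma)$-regular} if
\begin{enumerate}
\item $G$ has maximum degree at most $\Delta$;
\item the eigenvalues of $\Sigma$ lie in $[\gamma,1/\gamma]$;
\item $|\rho_{ij|K}(\Sigma)|\ge\gamma$ for every edge $\{i,j\}$ of $G$ and every $K\subseteq[p]\setminus\{i,j\}$ with $|K|\le\Delta$.
\end{enumerate}
\end{definition}

Condition (3) is the adjacency part of the strong faithfulness assumption used to analyze the PC algorithm \cite{KB07}. For a regular pair there are constants $C_0\ge1$ and $0<\zeta<\gamma/(2C_0)$, depending only on $\Delta$ and $\gamma$, with two properties.
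\begin{itemize}
\item[(F1)] If $n\ge\log p$, the event
$\EE=\{\max_{i,j}|\hS_{ij}-\Sigma_{ij}|\le C_0\sqrt{(\log p)/n}\}$
has probability at least $1-1/p$.
\item[(F2)] Suppose $|U|\le2\Delta$ and $\max_{i,j\in U}|\hS_{ij}-\Sigma_{ij}|=\zeta'\le\zeta$. Then $\hS_{UU}$ has its eigenvalues in $[\gamma/2,2/\gamma]$. Moreover, each $\rho_{ij|K}$ and $I_{ij|K}$ with indices in $U$ changes by at most $C_0\zeta'$ when $\Sigma$ is replaced by $\hS$.
\end{itemize}
The first is Bernstein's inequality and a union bound. The second holds because smooth functions are Lipschitz on compact convex sets of positive definite matrices.

Suppose that $n/\log p$ exceeds a large constant and that $\EE$ holds. Then (F2) applies to every $U$ with $|U|\le 2\Delta$. If the distribution is Markov to a DAG with skeleton $G$, testing $|\rho_{ij|K}(\hS)|\ge\gamma/2$ for all $|K|\le\Delta$ therefore recovers $G$. In this setting the first stage of skeletal greedy CIM succeeds, and only the walk remains to be understood.

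\section{The Length of a Greedy Walk}
\label{sec: length}

\begin{definition}
A \emph{greedy walk within $G$} is a sequence of vertices of $\CIM_p$ whose skeletons are subgraphs of $G$, such that each step is a turn pair or an edge pair and strictly increases the BIC. A vertex \emph{forces $L$ steps} if it starts such a walk consisting of $L$ turn pairs, each of which is the only available greedy step within $G$.
\end{definition}

Every run of skeletal greedy CIM on $\CIM_G$ is a greedy walk within $G$. So is every run of strictly improving hill climbing restricted to the edges of $G$. Our first theorem needs no Markov assumption.

\begin{theorem}
\label{thm: upper}
For all $\Delta$ and $\gamma$ there is a constant $C$ with the following property. If $(G,\Sigma)$ is $(\Delta,\gamma)$-regular and $n\ge C\log p$, then with probability at least $1-2/p$ every greedy walk within $G$ has at most
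\[
p\sqrt n\,\exp\bigl(C\sqrt{\log p}\bigr)
\]
steps.
\end{theorem}

All three factors are necessary, even for a correctly specified model. Call $(G,\Sigma)$ \emph{faithful} if $N(0,\Sigma)$ is Markov and faithful to some DAG with skeleton $G$.

\begin{theorem}
\label{thm: lower}
There are constants $\Delta,\gamma,c>0$ such that the following hold for all large $p$ and all $n\ge(\log p)^4$.
\begin{enumerate}
\item If $n\le2^{\sqrt p}$, there is a faithful $(\Delta,\gamma)$-regular pair $(G,\Sigma)$ such that, with probability at least $1-2/p$, some vertex of $\CIM_G$ forces at least
\[
p\sqrt n\,\exp\bigl(c\sqrt{\log p}\bigr)
\]
steps.
\item If $n\le2^{cp}$, there are a faithful $(\Delta,\gamma)$-regular pair $(G,\Sigma)$ and a vertex of $\CIM_G$, chosen before the data are drawn, that forces at least $cp\sqrt{n/\log p}$ steps with probability at least $1-1/p$.
\end{enumerate}
\end{theorem}

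For example, take the model and starting vertex of (2) with $n=\lfloor2^{cp}\rfloor$. On that many observations the walk is exponentially long. On $\lceil C\log p\rceil$ observations from the same model, Theorem~\ref{thm: upper} shows that it ends after $p^{1+o(1)}$ steps.

We turn to the upper bound. As in \cite{ET11,GGM}, we first show that a given move is unlikely to have a tiny gain. For an edge $e=\{i,j\}$ of $G$ put $U_e=\nb_G(i)\cup\nb_G(j)$, so that $e\subseteq U_e$ and $|U_e|\le2\Delta$. A \emph{gain at $e$} is a function
\[
F=I_{ij|A}-I_{ij|A'}-I_{ij|B}+I_{ij|B'},
\]
for either ordering of $i$ and $j$, where $A,A',B,B'\subseteq U_e\setminus e$ have size at most $\Delta$ and some $k\in\nb_G(i)$ lies in $A$ but in none of $A',B,B'$. We fix such a $k$ and call it the \emph{key} of $F$.

By \eqref{eq: linear}, a turn pair at $e$ whose skeleton is a subgraph of $G$ changes $\ell$ by $\pm F$ for some gain $F$ at $e$. Indeed, by symmetry we may assume $A\not\subseteq\nb(j)$ in Definition~\ref{def: pairs}. Since $B\subseteq\nb(j)$, any $k\in A\setminus\nb(j)$ is then a key.

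Let $\EE_e$ be the event that $|\hS_{ab}-\Sigma_{ab}|\le\zeta$ for all $a,b\in U_e$. In the rest of this section, implied constants depend only on $\Delta$ and $\gamma$.

\begin{lemma}
\label{lem: anti}
If $F$ is a gain at $e$ with key $k$, then for all $\delta>0$,
\[
\PP\bigl(\EE_e\text{ and }|F(\hS)|\le\delta\ \big|\ \bx_l,\ l\ne k\bigr)=O(\delta\sqrt n).
\]
\end{lemma}

\begin{proof}
Given the other columns, $\bx_k$ is Gaussian with covariance $\sigma^2I_n$, where $\sigma^2=1/(\Sigma^{-1})_{kk}\ge\gamma$. Write $\bx_k=\mathbf y+\tau\bx_j$ with $\mathbf y\perp\bx_j$, and condition on $\mathbf y$ as well. Then $\tau$ is normal with variance $\sigma^2/\|\bx_j\|^2$. We may assume $\|\bx_j\|^2\le2n/\gamma$, since otherwise $\EE_e$ fails. So the density of $\tau$ is $O(\sqrt n)$.

Only the term $I_{ij|A}=\log\hS_{ii|A}-\log\hS_{ii|A\cup\{j\}}$ of $F$ involves $\bx_k$. The span of the columns in $A\cup\{j\}$ does not depend on $\tau$, so neither does $\hS_{ii|A\cup\{j\}}$. Put $K=A\setminus\{k\}$ and $s_{ab}=\hS_{ab|K}$. Then $\hS_{ii|A}=s_{ii}-s_{ik}^2/s_{kk}$, while $ds_{ik}/d\tau=s_{ij}$ and $ds_{kk}/d\tau=2s_{jk}$. Since $\hS_{ij|A}=s_{ij}-s_{ik}s_{jk}/s_{kk}$, we get
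\[
\frac{dF}{d\tau}=-2\,\frac{\hS_{ik|K}}{\hS_{kk|K}}\cdot\frac{\hS_{ij|A}}{\hS_{ii|A}}.
\]
Each fraction is a partial correlation along an edge of $G$ times a ratio of conditional standard deviations. On $\EE_e$ each has absolute value at least $\gamma^2/4$, by (F2). Hence $|dF/d\tau|\ge\gamma^4/8$ there.

The entry $\hS_{kk}$ is quadratic in $\tau$ and all other entries are affine. So the values of $\tau$ for which $\EE_e$ holds form at most two intervals. On each of them $F$ is monotone, and $|F|\le\delta$ on a set of length $O(\delta)$.
\end{proof}

A union bound over all edges would now give about $p^2\sqrt n$ steps. To do better we treat several moves together, an idea used for Max-Cut by Etscheid and R\"oglin \cite{ER17}. Here the edges with tiny gains form small clusters, and a walk cannot stay long in one cluster.

\begin{proof}[Proof of Theorem~\ref{thm: upper}]
Take $C$ large enough that $\EE$ implies every $\EE_e$. Call distinct edges $e,e'$ \emph{close} if $U_e\cap U_{e'}\ne\emptyset$. Each edge is close to at most $D$ others, where $2\le D=O(1)$. Call $e$ \emph{flat} if $|F(\hS)|\le\delta$ for some gain $F$ at $e$. A \emph{cluster} is a connected component of the flat edges under closeness.

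Let $e_1,\dots,e_r$ be distinct and pairwise not close, and choose a gain at each. The event in Lemma~\ref{lem: anti} depends only on the columns in $U_e$, and the key of each chosen gain lies outside the other sets $U_{e_l}$. Applying the lemma $r$ times and summing over the $O(1)^r$ choices gives
\[
\PP(\EE\text{ and }e_1,\dots,e_r\text{ are flat})\le(C'\delta\sqrt n)^r
\]
for a constant $C'\ge1$. Put $q=\lceil\sqrt{\log p}\rceil$ and define $\delta$ by $C'\delta\sqrt n=\exp(-C''q)$. There are at most $\Delta pD^{2q}$ connected sets of $q$ edges, and each contains at least $q/(D+1)$ edges that are pairwise not close. So the probability that $\EE$ holds and some cluster has $q$ or more edges is at most
\[
\Delta pD^{2q}\exp\bigl(-C''q^2/(D+1)\bigr)\le1/p,
\]
if the constant $C''$ is large. From now on assume that $\EE$ holds and that all clusters have fewer than $q$ edges.

Fix a greedy walk within $G$. Call a step \emph{large} if it raises \eqref{eq: bic} by more than $\delta$, and \emph{small} otherwise. By (F2), the quantity \eqref{eq: bic} stays in an interval of length $O(p)$, so there are $O(p/\delta)$ large steps. An edge pair that adds an edge of $G$ raises \eqref{eq: bic} by
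\begin{equation}
\label{eq: add}
I_{ij|K}(\hS)-\frac{\log n}n\ \ge\ \frac{\gamma^2}4-\frac{\log n}n\ >\ \frac1{\sqrt n}.
\end{equation}
Since $\delta\le1/\sqrt n$, every small step is a turn pair at a flat edge.

Fix a cluster $\CC$, and let $\mathcal S$ consist of the sets $S$ with $e\subseteq S\subseteq U_e$ for some $e\in\CC$. Then $|\mathcal S|\le4^\Delta q$. A step at an edge of $\CC$ changes only coordinates in $\mathcal S$. Conversely, a step that changes a coordinate in $\mathcal S$ is at an edge in $\CC$ or close to $\CC$. If that step is small, its edge is flat and so belongs to $\CC$.

Cut the walk at all large steps at edges in or close to $\CC$. Within one piece, the restriction of the imset to $\mathcal S$ changes only at small steps in $\CC$. Each of these strictly increases $\sum_{S\in\mathcal S}w_Sc_\GG(S)$, so a piece contains at most $2^{|\mathcal S|}$ of them. There are at most $\Delta p$ clusters, and each large step is a cut for at most $D+1$ of them. The length of the walk is therefore
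\[
O\bigl(2^{4^\Delta q}\,p/\delta\bigr)=p\sqrt n\,\exp\bigl(O(\sqrt{\log p})\bigr).\qedhere
\]
\end{proof}

\section{A Model with Long Walks}
\label{sec: model}

To match Theorem~\ref{thm: upper}, a walk must raise $\ell$ by an amount of order $p$ in increments no larger than the sampling noise. Exponential length alone is not enough for this. For instance, the forced Max-Cut walks of Michel and Scott \cite{MS} have about $3^k$ steps but weights ranging from $1$ to about $8^k$. We use binary counters, as Cohen, Cooper, Kaznatcheev and Wallace \cite{CCKW20} did for steepest ascent, and drive them by a small gain per step, in the manner of Bennett's Brownian computers \cite{B82}. Many counters share one supply of score, so that all of it can be spent in a counter whose sampling error happens to be unusually small.

\begin{definition}
A \emph{machine} is a directed multigraph without loops. Its nodes are called \emph{gears} and its arcs \emph{wires}. Each gear has finitely many states and \emph{rules} $s\xrightarrow{a/b}s'$, where the wire $a$ enters the gear and the wire $b$ leaves it. There is at most one rule for each pair $(s,a)$. When a token arrives along $a$ at a gear in state $s$, the gear moves to state $s'$ and the token leaves along $b$.
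\end{definition}

Our wires come in pairs. A \emph{link} $A$ from a \emph{client} gear to a \emph{server} gear consists of a \emph{call} wire $A^+$ toward the server and a \emph{return} wire $A^-$ back. We use five types of gear. In the table, links to a gear's clients are named $A$ and links to its servers are named $B$.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{ll}
\text{starter}&0\xrightarrow{B^-/B^+}0\\
\text{halver}&0\xrightarrow{A^+/A^-}1\xrightarrow{A^+/B^+}2\xrightarrow{B^-/A^-}0\\
\text{merger}&0\xrightarrow{A_i^+/B^+}i\xrightarrow{B^-/A_i^-}0\qquad(i=1,2)\\
\text{alternator}&0\xrightarrow{A^+/B_1^+}1\xrightarrow{B_1^-/A^-}2\xrightarrow{A^+/B_2^+}3\xrightarrow{B_2^-/A^-}0\\
\text{cell}&0\xrightarrow{A^+/A^-}1
\end{array}
\]
A starter calls again whenever its call is answered. A halver forwards every second call. A merger forwards the calls of two clients, and an alternator forwards calls to its two servers in turn. A cell answers a single call.

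A \emph{counter} is a chain consisting of a starter followed by $m$ halvers. The machine $\mathcal M(m,H,H')$ has $2^H$ counters, which feed a complete binary tree of $2^H-1$ mergers. The output of this tree feeds a complete binary tree of $2^{H'}-1$ alternators, which ends in $2^{H'}$ cells. There are at most $2^H(m+2)+2^{H'+1}$ gears. The \emph{level} of a gear is its distance, in links, from the nearest starter.

The \emph{run} of a counter $\nu$ begins with all gears in state $0$ and the token on the call wire of the starter of $\nu$. The token never enters another counter. One in every $2^m$ calls of the starter reaches the alternators, and these send their first $2^{H'}$ calls to distinct cells. So the run applies at least $2^{m+H'}$ rules.

Fix an integer $0\le t\le m$ and a number $\delta>0$. For a gear $v$ put $\delta_v=2^{-t}\delta$ if its level is less than $t$, and $\delta_v=\delta$ otherwise. A rule of $v$ will be carried out by six arc reversals, each gaining $\delta_v$. The next lemma makes these gains consistent with a sum of local terms. Its hypothesis is
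\begin{equation}
\label{eq: eta}
2^{m-t}\delta\le\eta\qquad\text{and}\qquad(H+H')\delta\le\eta .
\end{equation}

\begin{lemma}
\label{lem: costs}
If \eqref{eq: eta} holds, there are numbers $J_a=1+O(\eta)$ for the wires and $\pi_v(s)=O(\eta)$ for the states, with absolute implied constants, such that every rule $s\xrightarrow{a/b}s'$ of every gear $v$ satisfies
\[
\pi_v(s')-\pi_v(s)=J_b-J_a+6\delta_v .
\]
\end{lemma}

\begin{proof}
Write $\delta_k$ for the value of $\delta_v$ at level $k$. Put $J_a=1$ on return wires and $J_a=1-y_k$ on call wires leaving level $k$. The function $\pi_v$ exists if the right-hand sides sum to zero around each cycle in the table. This means that $y_0=6\delta_0$, that $y_k=2y_{k-1}+18\delta_k$ at halvers, and that $y_k=y_{k-1}+12\delta_k$ at mergers and alternators. Define $y_k$ by these equations. Then
\[
0\le y_k\le18\sum_{l=0}^m2^{m-l}\delta_l+12(H+H')\delta\le72\cdot2^{m-t}\delta+12\eta\le84\eta .
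\]
Normalizing by $\pi_v(0)=0$ gives $\pi_v=O(\eta)$.
\end{proof}

The main step is to build the machine inside a faithful Gaussian model.

\begin{proposition}
\label{prop: realize}
There are absolute constants $\Delta,\gamma,\eta,c_1,C_1>0$ such that, whenever \eqref{eq: eta} holds, there is a faithful $(\Delta,\gamma)$-regular pair $(G,\Sigma)$ with the following properties.
\begin{enumerate}
\item The graph $G$ has at most $C_1$ nodes per gear of $\mathcal M(m,H,H')$, and $\Sigma$ has its eigenvalues in $[1/2,2]$.
\item Each counter $\nu$ has a set $E_\nu$ of at most $C_1t$ edges of $G$. The groups of variables $V_\nu=\bigcup_{e\in E_\nu}U_e$ are mutually independent.
\item For each counter $\nu$ there are DAGs $\GG_0,\dots,\GG_L$ with skeleton $G$, where $L=2^{m+H'}$, in which consecutive DAGs form turn pairs. If $l<L$ and $\{\GG_l,\HH\}$ is any turn pair, at an edge $e$, then $\ell(\HH;\Sigma)-\ell(\GG_l;\Sigma)$ is positive exactly when $\HH=\GG_{l+1}$. Its absolute value is at least $c_12^{-t}\delta$ if $e\in E_\nu$, and at least $c_1\delta$ otherwise.
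\end{enumerate}
\end{proposition}

We will take $\delta$ just above the noise level. The gains on $E_\nu$ are then far below it, and the following estimate bounds the chance that they survive.

\begin{lemma}
\label{lem: ball}
Let $\Sigma$ be a $d\times d$ covariance matrix with eigenvalues in $[1/2,2]$. Let $n\ge256d^2$ and $0<\theta\le1$. For any $r$ given entries, the probability that $|\hS_{ij}-\Sigma_{ij}|\le\theta/\sqrt n$ at all of them is at least $\theta^r\exp(-O(d^2))$.
\end{lemma}

Both statements are proved in Appendix~\ref{sec: proofs}.

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
For (1), let $t=\lfloor c_2\sqrt{\log p}\rfloor$ with $c_2>0$ a small constant, and let $H=\lceil\frac13\log_2p\rceil$. For (2), let $t=H=0$. In both cases put
\[
\delta=\frac{5C_0^2}{c_1}\sqrt{\frac{\log p}n},\qquad m=t+\Bigl\lfloor\log_2\frac\eta\delta\Bigr\rfloor,\qquad H'=\Bigl\lfloor\log_2\frac p{4C_1}\Bigr\rfloor .
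\]
Since $n\ge(\log p)^4$, we have $\delta\log p\to0$. So for large $p$ we have $m\ge t$, and \eqref{eq: eta} holds. Also $m\le t+\frac12\log_2n$, so the upper bounds on $n$ give $2^H(m+2)\le p/(2C_1)$, provided $c$ is small in (2). Proposition~\ref{prop: realize} thus gives a model with at most $p$ nodes. We pad it to $p$ nodes with independent standard normal variables. For a constant $c'>0$,
\[
L=2^{m+H'}\ge c'\,2^t\,p\sqrt{n/\log p}.
\]
This is at least the claimed length in both cases, if $c$ is small.

Call a counter $\nu$ \emph{lucky} if $|\hS_{ij}-\Sigma_{ij}|\le2^{-t}/\sqrt n$ for all $e\in E_\nu$ and all $i,j\in U_e$. Suppose that $\EE$ holds and $\nu$ is lucky. By (F2), the sample and population values of a gain at $e$ differ by at most $4C_0^2\sqrt{(\log p)/n}<c_1\delta$. For $e\in E_\nu$ they differ by at most $4C_02^{-t}/\sqrt n<c_12^{-t}\delta$. So all the differences in Proposition~\ref{prop: realize}(3) keep their signs when $\Sigma$ is replaced by $\hS$. An edge pair within $G$ can only delete an edge of $\GG_l$, and by \eqref{eq: add} this lowers the BIC. Hence $c_{\GG_0}$ forces $L$ steps.

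In (2) there is one counter, and it is always lucky because $E_\nu$ is empty. So (2) follows from (F1).

In (1), luck constrains $O(t)$ entries among the $O(t)$ variables in $V_\nu$. By Lemma~\ref{lem: ball}, each counter is lucky with probability at least $\exp(-O(t^2))$, which is at least $p^{-1/6}$ if $c_2$ is small. These events are independent, and there are at least $p^{1/3}$ counters. So the probability that none is lucky is at most $\exp(-p^{1/6})\le1/p$.
\end{proof}

\section{Discussion}
\label{sec: discussion}

For regular Gaussian models we have determined the worst-case number of steps of skeletal greedy CIM, up to the constant in $\exp(\Theta(\sqrt{\log p}))$. The three factors have separate causes. The score has a range of order $p$, sampling noise keeps a typical gain above order $1/\sqrt n$, and among $p$ variables one finds clusters of about $\sqrt{\log p}$ edges where the gains are much smaller. Only the last factor requires a starting vertex that depends on the data in our construction. We do not know whether it can be attained from a fixed vertex.

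The lower bound is a worst-case statement. Its constants are very large and its model is finely tuned, so it does not conflict with the short running times reported in \cite{LRS}. It does show that faithfulness, bounded degree, strong edges and the true skeleton together give no polynomial bound in $p$ alone, whatever the pivot rule.

Our theorems do not cover walks that leave $G$, such as those of greedy CIM \cite{LRS}. The derivative in Lemma~\ref{lem: anti} can be small on a weak or spurious edge, and it would be interesting to know whether the exponent of $n$ then exceeds $1/2$. One may also ask whether an efficiently searchable family of edges of $\CIM_G$, larger than the turn pairs, removes the dependence on $n$.

\appendix

\section{Proofs of the Results in Section~\ref{sec: model}}
\label{sec: proofs}

\subsection*{Proof of Proposition~\ref{prop: realize}}

We first encode a run as the only ascent of a nearly quadratic function of bits. We then realize that function exactly as a Gaussian likelihood. Implied constants are absolute.

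\medskip\noindent
\textbf{Step 1: Encoding by bits.}
Let $W_v$ be the set of wires at the gear $v$. The gear gets one bit, a \emph{pin}, for each $a\in W_v$. Thus every wire has two pins, and we call it \emph{split} if they differ. For $u\in\{0,1\}^{W_v}$, let $u\oplus a$ be $u$ with the entry at $a$ flipped.

The gear also gets bits called \emph{flags}. There is a \emph{state flag} $(s,u)$ for each state $s$ and each $u\in\{0,1\}^{W_v}$, and a \emph{rule flag} $(f,u)$ for each rule $f$ and each $u$. We write $u_\alpha$ for the second component of a flag $\alpha$. A configuration of the gear is a pair $(T,u)$, where $T$ is the set of raised flags and $u$ is the vector of pins.

Let $\alpha=(f,u)$ be a rule flag, where $f$ is $s\xrightarrow{a/b}s'$. We declare $\alpha$ \emph{adjacent} to the two distinct state flags $\sigma=(s,u\oplus a)$ and $\sigma'=(s',u\oplus b)$. There are no other adjacencies between flags. The \emph{passage} of $\alpha$ is the following sequence of six flips:
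\begin{align*}
(\{\sigma\},u\oplus a)&\to(\{\sigma\},u)\to(\{\sigma,\alpha\},u)\to(\{\alpha\},u)\\
&\to(\{\alpha,\sigma'\},u)\to(\{\sigma'\},u)\to(\{\sigma'\},u\oplus b).
\end{align*}
The five inner configurations of a passage are \emph{busy}. A configuration $(\{(s,u)\},u)$ is \emph{idle in state $s$}. Let $Z_v$ be the set of idle and busy configurations.

Take $J$ and $\pi$ from Lemma~\ref{lem: costs}. Define $\psi_v$ on $Z_v$ to be $\pi_v(s)$ on configurations idle in state $s$, and $\pi_v(s)-J_a+k\delta_v$ on the $k$th busy configuration of the passage above. This is well defined. The first busy configuration determines $(s,a)$ and hence the passage, and the next three contain $\alpha$. The fifth may lie on several passages, but its value is always $\pi_v(s')-J_b-\delta_v$. No configuration is both a first and a fifth, because no wire both enters and leaves $v$.

Let $n_1(T)$ and $n_0(T)$ count the adjacent and nonadjacent pairs in $T$, and let $n_r(T)$ count its rule flags. With $\dist$ denoting Hamming distance, put
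\[
Q_v(T,u)=2(|T|-1)-n_1(T)-3n_0(T)-n_r(T)-\sum_{\alpha\in T}\dist(u,u_\alpha).
\]
This is a quadratic polynomial in the bits with no product of two pins, and it depends only on the type of $v$. It equals $0$ on idle and $-1$ on busy configurations. Hence $\psi_v=Q_v+O(\eta)$ on $Z_v$.

The run of a counter gives a sequence $x^0,x^1,\dots,x^L$ of configurations of all the bits. In $x^0$ every gear is idle in state $0$, and every pin is $0$ except the starter's pin on its call wire. Each application of a rule is carried out by a passage, and we keep the first $L$ flips. At every moment, either one wire is split and all gears are idle, or no wire is split, one gear is busy and the others are idle.

\medskip\noindent
\textbf{Step 2: The run is forced.}
Take $\eta\le1/2$ small enough that $|J_a-1|\le1/4$. Suppose we have functions $\phi_v$ such that
\begin{equation}
\label{eq: phi}
\phi_v=\psi_v\ \text{ on }Z_v,\qquad|\phi_v-Q_v|\le1/8\ \text{ on all configurations of }v.
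\end{equation}
Put
\[
\Phi=\sum_v\phi_v-\sum_{a\text{ split}}J_a,\qquad Q=\sum_vQ_v-\#\{\text{split wires}\}.
\]
Consider a flip at $x^l$ with $l<L$. Call it \emph{forward} or \emph{backward} if it moves the token one step along a passage in that direction. A forward flip in the gear $v$ raises $\Phi$ by exactly $\delta_v$. This includes the first flip of a passage, after which $a$ is no longer split, and the last, which splits $b$. A backward flip lowers $\Phi$ by $\delta_v$. There is only one forward flip, and it leads to $x^{l+1}$.

We claim that every other flip lowers $Q$ by at least $1$, and hence lowers $\Phi$ by at least $1/2$. There are four cases.

\emph{A pin of an idle gear.} If its wire is not split, $Q$ drops by $2$. If it is split, the flip is forward at the head of the wire and backward at its tail.

\emph{A pin of a busy gear.} The flip splits a wire. If a rule flag is raised, its distance term grows by $1$, while that of the other raised flag, if any, falls by at most $1$. So $Q_v$ does not increase. If only a state flag $\sigma$ is raised, the flip either lowers $Q_v$ or restores $u=u_\sigma$. In the latter case it is forward or backward.

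\emph{Lowering a flag.} If two flags are raised, the flip is forward or backward. If one is raised, $Q_v$ falls from $0$ or $-1$ to $-2$.

\emph{Raising a flag $\alpha$.} If $\alpha$ is nonadjacent to some raised flag, $Q_v$ changes by at most $2-3=-1$. Otherwise only one flag is raised, since a state flag and a rule flag have no common neighbor. If it is a rule flag, the flip is forward or backward. If it is a state flag, $Q_v$ changes by $-\dist(u,u_\alpha)$. This is at most $-1$ unless $u=u_\alpha$, and then the flip is forward or backward along the passage of $\alpha$.

\medskip\noindent
\textbf{Step 3: A Gaussian model and its score.}
The true DAG $\GG^*$ is bipartite, with all arcs going from \emph{sources} to \emph{sinks}. There is a sink for each wire and each flag, and two more sinks $z_v,z_v'$, the \emph{anchors}, for each gear $v$. Let $N_v$ consist of the wires, flags and anchors of $v$, and let $\omega$ be the largest size of $N_v$ among the five types. Distinct sinks in a common $N_v$ are \emph{partners}. The sources are the gears and some further nodes called \emph{helpers}. For each sink $a$ set
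\[
X_a=\xi_a+\varepsilon\beta_a\sum_{v:\,a\in N_v}X_v+\varepsilon\sum_{\text{helpers }h}\lambda_{ah}X_h ,
\]
where the sources and the $\xi_a$ are independent standard normal variables. Here $\beta_a=1$ for flags and $\beta_a=2$ for anchors. For wires, $\beta_a\in[1/2,2]$ will be close to $1$.

Suppose we are given symmetric numbers $R_{aa'}$, for $a$ and $a'$ equal or partners, such that
\begin{equation}
\label{eq: dominant}
R_{aa}>30\omega+\sum_{a'\text{ partner of }a}|R_{aa'}|\qquad\text{for every sink }a.
\end{equation}
We choose the helpers so that the variables in each $N_v$ have covariance matrix $I+\varepsilon^2R_{N_vN_v}$. For partners $a,a'$ let
\[
\Lambda=R_{aa'}-\beta_a\beta_{a'}\,\#\{v:a,a'\in N_v\},\qquad\mu_\pm=\sqrt{1+\max(\pm\Lambda,0)}.
\]
Add two helpers with children $a,a'$ and coefficients $(\mu_+,\mu_+)$ and $(\mu_-,-\mu_-)$. In units of $\varepsilon^2$, they add $\Lambda$ to the covariance and $|\Lambda|+2\le|R_{aa'}|+10$ to each variance. A sink has at most $2\omega$ partners, and the gears add at most $8$ to its variance. So by \eqref{eq: dominant}, one more helper, with the single child $a$ and a coefficient at least $1$, gives $X_a$ the required variance. Every sink now has at least three helpers, and all nonzero $|\lambda_{ah}|$ are at least $1$. The skeleton $G$ has bounded degree and $O(1)$ nodes per gear.

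Consider an orientation $\GG$ of $G$ in which the helpers have no parents. For $a\in N_v$ let $x_{va}=1$ if $a\to v$, and $x_{va}=0$ otherwise. For a sink $a$, and for a gear $v$ with parent set $P$,
\[
\Sigma_{aa|\pa(a)}=1+\varepsilon^2\beta_a^2\sum_{v:\,a\in N_v}x_{va},\qquad
\Sigma_{vv|P}=1-\varepsilon^2\beta_P^T(I+\varepsilon^2R_{PP})^{-1}\beta_P .
\]
Put
\[
J(\beta,\varepsilon)=\varepsilon^{-4}\log\frac{(1+\varepsilon^2\beta^2)^2}{1+2\varepsilon^2\beta^2}=\beta^4+O(\varepsilon^2).
\]
For the two pins $x,x'$ of a wire we have
\[
-\log\bigl(1+\varepsilon^2\beta^2(x+x')\bigr)=-(x+x')\log(1+\varepsilon^2\beta^2)+\varepsilon^4J(\beta,\varepsilon)\,xx',
\]
and $2xx'=x+x'-|x-x'|$. Therefore
\begin{equation}
\label{eq: score}
2\varepsilon^{-4}\,\ell(\GG;\Sigma)=\sum_vg_v(\pa(v))-\sum_{a\text{ split}}J(\beta_a,\varepsilon),
\end{equation}
where
\[
g_v(P)=-2\varepsilon^{-4}\Bigl(\log\Sigma_{vv|P}+\sum_{a\in P}\log(1+\varepsilon^2\beta_a^2)\Bigr)+\sum_{a\in P\cap W_v}J(\beta_a,\varepsilon).
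\]
The function $g_v$ depends only on $\varepsilon$ and the restrictions of $R$ and $\beta$ to $N_v$. The terms of order $\varepsilon^2$ in the bracket cancel, so $g_v$ extends analytically to $\varepsilon=0$. Writing $x_a$ for the indicator of $a\in P$, its value there is
\begin{equation}
\label{eq: limit}
\sum_{\{a,a'\}\subseteq N_v}\bigl(2\beta_a^2\beta_{a'}^2-4\beta_a\beta_{a'}R_{aa'}\bigr)x_ax_{a'}
+\sum_{a\in N_v}\bigl(2\beta_a^4-2\beta_a^2R_{aa}\bigr)x_a+\sum_{a\in W_v}\beta_a^4x_a ,
\end{equation}
where the first sum is over pairs of distinct nodes.

\medskip\noindent
\textbf{Step 4: Choosing the parameters.}
First let $\varepsilon=0$ and $\beta_a=1$ on wires. Let $M$ be a large constant, and define $R$ on each $N_v$ as follows.
\begin{itemize}
\item For distinct non-anchors $a,a'$, make $2-4R_{aa'}$ the coefficient of $x_ax_{a'}$ in $Q_v$. For two wires this gives $R_{aa'}=1/2$, so gears that share a link agree.
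\item For a non-anchor $a$, put $R_{aa}=M$. Choose $R_{az_v}=R_{az'_v}$ so that, after setting $x_{z_v}=x_{z_v'}=1$, the coefficient of $x_a$ in \eqref{eq: limit} is the one in $Q_v$. This gives $R_{az_v}=-M/8+O(1)$.
\item Put $R_{z_vz_v'}=-M^2$ and $R_{z_vz_v}=R_{z_v'z_v'}=3M^2/2$.
\end{itemize}
The right side of \eqref{eq: dominant} is at most $M/2+O(1)$ for a non-anchor and $M^2+O(M)$ for an anchor. On sets $P$ containing both anchors we have $g_v=Q_v+\kappa_v$ for a constant $\kappa_v$. Removing one anchor from such a set changes $g_v$ by $12M^2-16M^2+O(M)$. Fix $M$ so large that \eqref{eq: dominant} holds and this change is less than $-1$.

Now regard as variables the entries $R_{\alpha a}$, where $\alpha$ is a flag of $v$ and $a$ is a wire of $v$, another flag of $v$, or $z_v$. They affect no other gear. By \eqref{eq: limit}, varying them adds to $g_v$ arbitrary multiples of $x_\alpha$, of $x_\alpha$ times a pin, and of $x_\alpha x_{\alpha'}$.

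These monomials span all functions on $Z_v$. Indeed, the configurations in $Z_v$ with $T=\{\alpha\}$ have pin vectors within distance $1$ of $u_\alpha$, and such vectors are affinely independent. So any values on them are matched by $x_\alpha$ times an affine function of the pins. Each remaining configuration is the only one in $Z_v$ with its two raised flags, and their product corrects its value.

Thus the map from these entries to $g_v|_{Z_v}$ has surjective derivative. Also $\partial J/\partial\beta=4$ at $(1,0)$. We apply the implicit function theorem twice. For all small $\varepsilon$ and $\eta$, we can first choose $\beta_a$ near $1$ with $J(\beta_a,\varepsilon)=J_a$ on every wire. We can then move the variable entries of each gear slightly so that $g_v=\psi_v+\kappa_v$ holds exactly on $Z_v$.

There are only five types of gear, so the required smallness of $\varepsilon$ and $\eta$ does not depend on the machine. By continuity we may also assume that \eqref{eq: dominant} still holds, that removing an anchor still lowers $g_v$ by more than $1$, and that $\phi_v=g_v-\kappa_v$ satisfies \eqref{eq: phi}.

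We have $\Sigma=(I+\varepsilon\Theta)(I+\varepsilon\Theta)^T$, where $\Theta$ holds the coefficients $\beta_a$ and $\lambda_{ah}$. Its entries and the degrees of $G$ are bounded, so $\|\Sigma-I\|=O(\varepsilon)$ in operator norm. Hence $\Sigma_{ij|K}=\Sigma_{ij}+O(\varepsilon^2)$ uniformly in $K$. On edges of $G$ we have $|\Sigma_{ij}|\ge\varepsilon/2$. So for small $\varepsilon$ the eigenvalues of $\Sigma$ lie in $(1/2,2)$, and $|\rho_{ij|K}|\ge\varepsilon/5$ on edges. We now fix $\varepsilon$ and $\eta$.

\medskip\noindent
\textbf{Step 5: The turn pairs along a run.}
Let $\GG_l$ be the orientation in which helpers have no parents, anchors point to their gears, and the remaining edges are given by $x^l$. A directed cycle cannot meet a helper. So it cannot meet a flag or an anchor, each of which has only one other neighbor. It would therefore pass through at least two wires, all of them split. At most one wire is split, so $\GG_l$ is a DAG.

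Every node of $\GG_l$ has either no parents or at least three: a sink has its helpers, and a gear has two anchors and a flag. Let $\{\GG_l,\HH\}$ be a turn pair at $e$, and let $i\to j$ be an arc of $\GG_l$ with $\{i,j\}\ne e$. Choose another parent $k$ of $j$ with $\{k,j\}\ne e$. Since $G$ is bipartite, $i$ and $k$ are not adjacent, so $e\not\subseteq\{i,j,k\}$. Hence $c_\HH(\{i,j,k\})=c_{\GG_l}(\{i,j,k\})=1$, which forces $i\to j\leftarrow k$ in $\HH$. It follows that $\HH$ is $\GG_l$ with $e$ reversed.

Suppose that $e$ joins a helper $h$ to a sink $a$. Let $y=\varepsilon^2\lambda_{ah}^2$, $V=\Sigma_{aa|h}$ and $V'=\Sigma_{aa|\pa(a)}$. We have $y\ge\varepsilon^2$ and $V+y=\Sigma_{aa}\le2$. Also $V\ge V'+\varepsilon^2$, because $a$ has another helper. So the reversal changes $\ell$ by
\[
\log(1+y/V)-\log(1+y/V')=-\int_{V'}^V\frac{y\,ds}{s(s+y)}\le-\frac{\varepsilon^4}4 .
\]
Reversing the edge between an anchor and its gear lowers \eqref{eq: score} by more than $1$. Every other reversal flips a bit and changes \eqref{eq: score} as it changes $\Phi$.

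By Step 2, each reversal therefore changes \eqref{eq: score} in one of three ways. The forward flip gives $+\delta_v$, a backward flip gives $-\delta_v$, and any other reversal gives at most $-1/2\le-\delta$. In the first two cases $v$ lies in the counter being run or in one of the two trees, or is a cell. In particular $\GG_l$ and $\GG_{l+1}$ have different scores, so they form a turn pair by Theorem~\ref{thm: LRS}. Let $E_\nu$ be the set of edges at the gears of level less than $t$ in the counter $\nu$. Then (3) holds with the constant $\varepsilon^4/2$.

The set $V_\nu$ consists of the sinks adjacent to these gears, together with all their parents in $\GG^*$. Its gears have level at most $t\le m$ and belong to $\nu$. The children of a helper lie in a common $N_v$, so no helper belongs to two of the sets $V_\nu$. These sets are thus disjoint and closed under taking parents, which gives (2).

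Finally, almost every choice of coefficients and noise variances in a linear Gaussian model on $\GG^*$ is faithful to $\GG^*$ \cite[Theorem 3.2]{SGS}. A small enough perturbation therefore makes the model faithful and preserves all the claims, with $c_1=\varepsilon^4/4$ and $\gamma=\varepsilon/10$. \hfill\qed

\subsection*{Proof of Lemma~\ref{lem: ball}}
The entry $\hS_{ij}$ has variance $(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)/n\le8/n$. By Markov's inequality, the set $\mathcal B$ of symmetric matrices $\Gamma$ with $\|\Gamma-\Sigma\|_F\le4d/\sqrt n$ contains $\hS$ with probability at least $1/2$.

For $\Gamma\in\mathcal B$ put $Y=\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}$, so that $\|Y\|_F\le8d/\sqrt n\le1/2$. The Wishart density of $\hS$ at $\Gamma$ is proportional to $(\det\Gamma)^{(n-d-1)/2}\exp(-\frac n2\tr(\Sigma^{-1}\Gamma))$. Up to an additive constant, its logarithm is
\[
\frac n2\bigl(\log\det(I+Y)-\tr Y\bigr)-\frac{d+1}2\log\det(I+Y).
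\]
This is $O(d^2)$, because $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. So the density is at least $\exp(-O(d^2))/\operatorname{vol}(\mathcal B)$ throughout $\mathcal B$.

Use the $k=d(d+1)/2$ entries with $i\le j$ as coordinates. Then $\mathcal B$ lies in a Euclidean ball of radius $O(\sqrt{k/n})$, so $\operatorname{vol}(\mathcal B)\le(O(1)/\sqrt n)^k$. Consider the box centered at $\Sigma$ with half-width $\theta/\sqrt n$ in the given entries and $1/\sqrt n$ in the others. It lies in $\mathcal B$ and has volume at least $\theta^r(2/\sqrt n)^k$. Its probability is therefore at least $\theta^r\exp(-O(d^2))$. \hfill\qed

\end{document}
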